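\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\dham}{d_{\mathrm{Ham}}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\eps}{\varepsilon}

\title{No Positive Mixing Rate Preserves\\ Gaussian Concentration under Regrouping}
\author{Claude}
\date{Autonomous unpublished manuscript}

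\begin{document}
\maketitle

\begin{abstract}
We ask whether an $\eta$-mixing process remains concentrated when its coordinates are gathered into $q$ arbitrary groups, and distance is the number of groups in which two sequences differ. Under a product measure, the Lipschitz functions of this metric fluctuate on a scale of at most $\sqrt q$. We show that for every positive sequence $(a_k)$, however fast it decays, and every $\delta>0$, there are (non-stationary) processes on a finite alphabet whose $\eta$- and $\phi$-mixing coefficients at lag $k$ are at most $a_k$, and for which a Lipschitz function fluctuates on the scale $q^{1-\delta}$. Conversely, for any finite-alphabet process whose $\eta$-mixing coefficients vanish from lag $m$ on, the scale is $O(mq^{m/(m+1)})$. Thus a prescribed mixing rate guarantees a power saving over the trivial scale $q$ if and only if it is eventually zero.
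\end{abstract}

\section{Introduction}
\subsection{Background}
McDiarmid's inequality \cite{mcd} is indifferent to the way independent variables are packaged. Suppose that $X_1,\ldots,X_n$ are independent and are gathered into $q$ groups, and that rewriting one whole group changes $f$ by at most $1$. Then
\begin{equation}\label{eq:mcd}
\P\{|f-\E f|>t\}\le 2\exp(-2t^2/q),
\end{equation}
whatever $n$ may be. Vertex exposure in a random graph is one use of this remark. Another is a statistic of a long record in which each of $q$ users contributes many entries, interleaved with those of the others.

Concentration without independence has been studied by Marton \cite{marton}, Samson \cite{samson}, Rio \cite{rio}, Chazottes, Collet, K\"ulske and Redig \cite{cckr}, and Kontorovich and Ramanan \cite{kr}, among others. Kontorovich \cite{kont} arranged the martingale approach around two separate hypotheses. The metric is required to be \emph{$\Psi$-dominated}, and the measure enters through a matrix $\Delta_n$ of \emph{$\eta$-mixing} coefficients. His Theorem 7.1 states that every $1$-Lipschitz $f$ then satisfies
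\begin{equation}\label{eq:kont}
\P\{|f-\E f|>t\}\le 2\exp\left(-\frac{t^2}{2n\nrm{\Delta_n}_\infty^2}\right).
\end{equation}

In (\ref{eq:kont}), dependence costs the same factor $\nrm{\Delta_n}_\infty$ in every admissible metric. This factor multiplies $\sqrt n$, however, and in many $\Psi$-dominated metrics independent variables do much better than $\sqrt n$. We ask whether the separation of metric from measure persists at this finer level. Does a rapidly mixing process concentrate nearly as well as an independent one \emph{in the same metric}? The metric behind (\ref{eq:mcd}) is a natural test. It embeds in a $\Psi$-dominated family, and it probes the sensitivity of $\Delta_n$ to the enumeration of the variables, which is noted in \cite[Remark 5.4]{kont}.

The answer is negative for every positive rate of mixing. Our main result, Theorem~\ref{thm:main}, takes any positive sequence $(a_k)$ and any $\delta>0$. It produces non-stationary processes, on a finite alphabet depending on these data, whose mixing coefficients at lag $k$ are at most $a_k$. After regrouping, two sets of probability at least $1/3$ lie at distance of order at least $q^{1-\delta}$, in a space of diameter at most $q$. The grouping may be chosen at random, and $\nrm{\Delta_n}_\infty$ may be as close to $1$ as we please.

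Theorem~\ref{thm:upper} shows that positivity of $(a_k)$ is the exact condition. On a finite alphabet, if the coefficients vanish from lag $m$ on, then such sets are within distance $O(mq^{m/(m+1)})$. We also find that, for arbitrary metrics on finite cubes, the worst loss in passing from product measures to bounded $\nrm{\Delta_n}_\infty$ is a power of $n$ with exponent $1/4$.

The closest earlier work is as follows. The inequalities of Paulin \cite{paulin} and of Kontorovich and Raginsky \cite{krag} allow the variables to be partitioned into blocks. Their constants come from couplings of the blocks, and Theorem~\ref{thm:main} shows that for interlaced blocks no positive mixing rate of the original sequence keeps these constants bounded. The bounds for graph-dependent variables in \cite{zlww,zhang} cover $m$-dependent sequences, but give the scale $\sqrt n$ in our setting. Gavinsky, Lovett, Saks and Srinivasan \cite{glss} obtain tail bounds free of $n$ for sums of indicators reading overlapping sets of independent variables. Processes with prescribed $\Delta_n$ are constructed in \cite{kont08}, which does not consider regrouping. We are not aware of earlier work on the question above.

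Our construction uses two familiar devices: rounding after a random shift, as in Saks and Zhou \cite{sz}, and concatenation of codes \cite{forney}. The proof of Theorem~\ref{thm:upper} combines Marton's sequential coupling with an idea from the coin-flipping attack of Haitner and Karidi-Heller \cite{hk}. There, a small random set of parties is biased gently, and a party may be selected again as the process unfolds.

\subsection{Paper outline}
We fix notation in \S\ref{sec:not}. Group metrics and their relation to $\Psi$-dominance are the subject of \S\ref{sec:group}. The processes are built in \S\ref{sec:counter}, and the main result is proved in \S\ref{sec:main}. In \S\ref{sec:upper} we prove the converse bound. We draw consequences in \S\ref{sec:app} and list what remains open in \S\ref{sec:disc}.

\section{Notation and technicalities}\label{sec:not}
Except in \S\ref{sec:psi}, the alphabet $\X$ is finite. We write $[n]=\{1,\ldots,n\}$, $X_i^j=(X_i,\ldots,X_j)$, $(z)_+=\max(z,0)$ and $\ZZ_M=\ZZ/M\ZZ$. The norm $\TV{\cdot}$ is half the $\ell_1$ norm, $D(\cdot\Vert\cdot)$ is relative entropy, and $\calL$ denotes a law. We condition only on events of positive probability.

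Let $X$ have law $\P$ on $\X^n$. For $1\le i<j\le n$, put
\[
\bar\phi_{ij}=\max_{x,x'\in\X^i}\TV{\calL(X_j^n\mid X_1^i=x)-\calL(X_j^n\mid X_1^i=x')}.
\]
The coefficient $\bar\eta_{ij}$ of \cite{kont} is the same maximum, restricted to $x,x'$ that agree in their first $i-1$ coordinates. Thus $\bar\phi_{ij}$ dominates $\bar\eta_{ij}$. It also dominates the usual $\phi$-mixing coefficient between $X_1^i$ and $X_j^n$. The matrix $\Delta_n$ is upper triangular, with ones on the diagonal and $\bar\eta_{ij}$ above it. For $m\ge1$ we set
\[
H_m=\max_i\sum_{j\ge i+m}\bar\eta_{ij},
\]
so that $\nrm{\Delta_n}_\infty=1+H_1$. If $X_1^i$ is independent of $X_{i+m}^n$ for all $i$, then $H_m=0$.

We measure the scale of fluctuations in a metric $\rho$ by the \emph{separation}
\[
\sep(\P,\rho)=\max\{\rho(A,B):\P(A)\ge\tfrac13,\ \P(B)\ge\tfrac13\},
\]
where $\rho(A,B)$ is the least distance between a point of $A$ and a point of $B$. If $\rho(A,B)=t$ for two such sets, then the $1$-Lipschitz function $\rho(\cdot,A)$ deviates from any given constant by at least $t/2$ with probability at least $1/3$.

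\section{Group metrics}\label{sec:group}
\subsection{Definition}
A \emph{grouping} is a map $\gamma:[n]\to[q]$. It defines the metric
\[
d_\gamma(x,y)=\bigl|\{\gamma(i):x_i\ne y_i\}\bigr|,\qquad x,y\in\X^n,
\]
which satisfies $d_\gamma\le\min(q,\dham)$. Its $1$-Lipschitz functions are those appearing in (\ref{eq:mcd}), so $\sep(\P,d_\gamma)=O(\sqrt q)$ for every product measure.

Suppose that $\bar\phi_{ij}\le a_{j-i}$, with $(a_k)$ nonincreasing and summable, and that the groups are intervals. Then the $q$ groups form a process with $\nrm{\Delta_q}_\infty\le1+\sum_k a_k$, and (\ref{eq:kont}) again gives the scale $\sqrt q$. Our question therefore concerns groups that interlace.

\subsection{Connection to $\Psi$-dominance}\label{sec:psi}
A family of metrics is \emph{consistent} in the sense of \cite{kont} if deleting a coordinate at which two sequences agree does not change their distance. A consistent family on a countable alphabet that is bounded by $\dham$ is $\Psi$-dominated \cite[Theorem 6.3 and \S8.1]{kont}.

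All the group metrics on $\X$ sit inside one such family. Take the alphabet $\X\times\NN$, and call the second component of a letter its label. Let $2\rho_n(x,y)$ be the number of distinct labels carried by the letters $x_i,y_i$ with $x_i\ne y_i$. A label counted for $(x,z)$ is counted for $(x,y)$ or for $(y,z)$, so $\rho_n$ is a metric. The family is consistent, and $\rho_n\le\dham$. The map $x\mapsto((x_i,\gamma(i)))_{i\le n}$ embeds $(\X^n,\frac12d_\gamma)$ isometrically. It preserves the mixing coefficients and takes product measures to product measures.

\subsection{A simple example}\label{sec:example}
Strong dependence at short range already changes the exponent $1/2$. Fix $m\ge1$, and take independent uniform signs $Z_e$ indexed by $e\in[q]^m$. List each sign $m$ times in succession, putting the $l$th copy of $Z_e$ in group $e_l$. The resulting process has $H_m=0$. We claim that for large $q$,
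\begin{equation}\label{eq:band}
\sep(\P,d_\gamma)>t,\qquad\text{where } t=\left\lfloor\left(\frac{q^m}{64\log q}\right)^{1/(m+1)}\right\rfloor .
\end{equation}

The argument is the usual scan estimate for dense subgraphs (compare \cite{acv}). Put $\Sigma_T=\sum_{e\in T^m}Z_e$ and $b=q^{m/2}/4$. By Hoeffding's inequality, the event that $|\Sigma_T|\le b$ for all $T$ of size $t$ fails with probability at most $2q^t\exp(-q^m/32t^m)\le2q^{-t}$. Intersect this event with $\{\Sigma_{[q]}>b\}$ and with $\{\Sigma_{[q]}<-b\}$. By the central limit theorem, both intersections eventually have probability above $1/3$. If a point of one differed from a point of the other only in the groups of $T$, with $|T|=t$, then only signs indexed by $T^m$ could differ. The two values of $\Sigma_{[q]}$ would be within $2b$ of each other, which is impossible.

Here $\nrm{\Delta_n}_\infty=m$, and each sign is protected by exact copies of itself. Such copies are not available when all the coefficients are small.

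\section{Protected counters}\label{sec:counter}
We shall build an approximate sum of many independent variables that is almost unaffected by scattered changes to the sequence. The basic step adds noise to a partial sum, divides by a large integer $W$, writes the remainder into the sequence, and passes the quotient on. The noise misses a short interval of residues. As a result, a small change in the partial sum that preserves the remainder also preserves the quotient. Since the interval is short, the remainder is nearly independent of everything before it. A second counter steers the position of the interval, and this makes the dependence vanish exactly at long range.

An integer $s\ge1$ is fixed throughout this section.

\subsection{Cells and excess}
Let $K\ge3$. A \emph{block of level $0$} is an interval of $K$ sites, which form one \emph{cell}. For $h\ge1$, a \emph{block of level $h$} consists of $K$ consecutive \emph{units}. Each unit is a block of level $h-1$ followed by one \emph{check site}. The cells of a block of level $h$ are the cells of its $K$ sub-blocks, together with one new cell formed by these $K$ check sites.

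A block of level $h$ thus has $n_h=K+K^2+\cdots+K^{h+1}$ sites, partitioned into cells of size $K$. The \emph{excess} of a set $E$ of sites is
\[
\exc(E)=\sum_{\text{cells }C}\bigl(|E\cap C|-s\bigr)_+ .
\]
It is monotone in $E$.

\subsection{A noise with a hidden gap}
For $\kappa\in\ZZ_{8s}$, let $\psi(\kappa)$ be the distance from $\kappa$ to $0$ on the cycle $\ZZ_{8s}$. As a function on $\ZZ$, it is $1$-Lipschitz.

\begin{lem}\label{lem:noise}
For every integer $W\ge8s$ there are probability measures $\nu_\kappa$ on $\ZZ$, indexed by $\kappa\in\ZZ_{8s}$, such that
\begin{itemize}
\item[(i)] $\nu_\kappa$ is supported in $[\psi(\kappa),\,\psi(\kappa)+W-1-2s]$;
\item[(ii)] modulo $W$, each $\nu_\kappa$ is within $2s/W$ of uniform in total variation;
\item[(iii)] modulo $W$, the average of the $\nu_\kappa$ is exactly uniform.
\end{itemize}
\end{lem}
\begin{proof}
In increasing order, the values of $\psi$ are $\lceil p/2\rceil$ for $p=0,\ldots,8s-1$. Pairing position $p<4s$ with position $p+4s$ gives an involution $\kappa\mapsto\kappa^*$ with $|\psi(\kappa)-\psi(\kappa^*)|=2s$. Let $I_\kappa$ be the image of $\{\psi(\kappa)-2s,\ldots,\psi(\kappa)-1\}$ in $\ZZ_W$. The sets $I_\kappa$ and $I_{\kappa^*}$ are disjoint, so
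\[
\frac1W\bigl(1-\mathbf 1_{I_\kappa}+\mathbf 1_{I_{\kappa^*}}\bigr)
\]
is a probability vector on $\ZZ_W$ that vanishes on $I_\kappa$. These vectors satisfy (ii) and (iii). The interval in (i) maps bijectively onto $\ZZ_W\setminus I_\kappa$, and we let $\nu_\kappa$ be the lift to that interval.
\end{proof}

\subsection{The construction}
We write $\mathcal W_2$ for the quadratic Wasserstein distance between laws on the line.

\begin{prop}\label{prop:counter}
Let $h\ge0$ and $M\ge2$ be integers, and let $(a_k)_{k\ge1}$ be positive numbers. There are a finite alphabet $\X$, positive integers $L,K_0$ and a number $\sigma>0$ with the following property. For every sufficiently large multiple $K$ of $K_0$, there are a random $X\in\X^{n_h}$ and a function $\Lambda:\X^{n_h}\to\ZZ$ such that
\begin{itemize}
\item[(a)] $\bar\phi_{ij}\le a_{j-i}$ for all $i<j$, and $\bar\phi_{ij}=0$ when $j-i>L$;
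\item[(b)] for all $x,y$ in the support of $X$,
\[
|\Lambda(x)-\Lambda(y)|\le s+\exc(\{i:x_i\ne y_i\});
\]
\item[(c)] for every interval $J$ of $L$ sites, $\Lambda(X)\bmod M$ is uniform and independent of $(X_i)_{i\notin J}$;
\item[(d)] as $K\to\infty$, the law of $K^{-(h+1)/2}(\Lambda(X)-\E\Lambda(X))$ tends to $N(0,\sigma^2)$ in $\mathcal W_2$.
\end{itemize}
\end{prop}

\begin{rem}
The induction on $h$ treats all $M$ and all $(a_k)$ at once. The order of the choices matters. The window length of the steering counter is fixed before $W$, so that $W$ has only finitely many of the $a_k$ to accommodate.
\end{rem}

\begin{proof}
\emph{Level $0$.} Let the $X_i$ be independent and uniform on $\X=\{0,\ldots,2M-1\}$. Choose $\ell$ so large that every atom of the binomial law $\mathrm{Bin}(\ell,\frac12)$ is at most $1/(2M)$. Order the words of $\X^\ell$ by their number of odd letters, breaking ties arbitrarily. Cut this list into $M$ equal consecutive parts, and let $\tau(x)\in\{0,\ldots,M-1\}$ be the index of the part containing $x$. Then $\tau$ is exactly uniform.

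Two words at Hamming distance $1$ lie in the union of two adjacent classes of the ordering. This union is a stretch of the list no longer than one part, so $\tau$ is $1$-Lipschitz for $\dham$.

Take $K_0=\ell$ and $L=2\ell$. Let $\Lambda$ be the sum of $\tau$ over the $K/\ell$ consecutive subwords of length $\ell$. Property (a) is trivial, and (b) holds because $\Lambda$ is $1$-Lipschitz. Every interval of $L$ sites contains one of the subwords, which gives (c). Property (d) is the central limit theorem together with convergence of second moments.

\medskip
\emph{Level $h\ge1$.} Put $N=n_{h-1}$, and make the following choices in order.
\begin{enumerate}
\item Apply the proposition at level $h-1$ with modulus $8s$ and sequence $(a_k/4)$. This gives $X',\Lambda'$ and $L'$. Put $\kappa=\Lambda'(X')\bmod 8s$.
\item Choose an integer $W\ge8s$ with $8s/W\le\min_{k\le L'}a_k$.
\item Apply the proposition at level $h-1$ with modulus $MW$ and sequence $(a_k/4)$. This gives $X'',\Lambda'',L''$ and $\sigma''$. Take $X''$ independent of $X'$.
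\end{enumerate}
Given $(X',X'')$, draw $r$ from the law $\nu_\kappa$ of Lemma~\ref{lem:noise}. Define integers $G$ and $U$ by
\begin{equation}\label{eq:divide}
\Lambda''(X'')+r=WG+U,\qquad 0\le U<W.
\end{equation}
Write $Y_i=(X_i',X_i'')$, and fill a unit with $(Y_1,\ldots,Y_N,U)$. By Lemma~\ref{lem:noise}(i), the contents of the unit determine $r$, and hence $G$.

Let $X$ be the concatenation of $K$ independent such units, and let $\Lambda$ be the sum of their values of $G$. Off the support, $\Lambda$ is arbitrary. Take $L=\max(L',2L''+1)$, and let $K_0$ be a common multiple of the two earlier values. Neither these constants nor the alphabet depend on $K$.

\medskip
\emph{Proof of (a).} Distinct units are independent, so it suffices to consider positions $1\le i<j\le N+1$ in one unit. The law of $Y_j^N$ given $Y_1^i=y$ is a product of conditional laws of $X'$ and $X''$. As $y$ varies, it therefore changes by at most $a_{j-i}/2$ in total variation, and it does not change at all if $j-i>L$.

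Given $Y_1^N$, the law of $U$ is a translate of $\nu_\kappa$ modulo $W$. Hence
\begin{equation}\label{eq:near}
\TV{\calL(Y_j^N,U\mid Y_1^i=y)-\calL(Y_j^N\mid Y_1^i=y)\otimes\mathrm{Unif}(\ZZ_W)}\le 2s/W.
\end{equation}
If $j-i\le L'$, this yields $\bar\phi_{ij}\le a_{j-i}/2+4s/W\le a_{j-i}$.

If $j-i>L'$, then an interval $J$ of $L'$ sites lies strictly between $i$ and $j$. By (c) for $X'$, the residue $\kappa$ is uniform given $(Y_l)_{l\notin J}$ and $X''$. By Lemma~\ref{lem:noise}(iii), so is $U$. The left side of (\ref{eq:near}) is then zero, and (a) follows.

\medskip
\emph{Proof of (b).} Compare two possible contents of one unit. Let $e$ be the excess of the set of sites in $[N]$ at which they differ. Let $\chi=1$ if their check sites differ, and $\chi=0$ otherwise. By induction, each of $\Lambda'$ and $\Lambda''$ changes by at most $s+e$, and so does $\psi(\kappa)$. By Lemma~\ref{lem:noise}(i), $r$ changes by at most $(s+e)+(W-1-2s)$. From (\ref{eq:divide}), $WG$ changes by at most
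\[
2e+(W-1)+\chi(W-1)<W(e+\chi+1).
\]
The integer $G$ thus changes by at most $e+\chi$.

Now sum over the units, and let $E=\{i:x_i\ne y_i\}$. The terms $e$ add up to the contribution of the old cells to $\exc(E)$. The terms $\chi$ add up to $|E\cap C|\le s+(|E\cap C|-s)_+$, where $C$ is the new cell. This proves (b).

\medskip
\emph{Proof of (c).} Once $N\ge L''$, every interval of $L$ sites contains an interval $J$ of $L''$ sites lying among the first $N$ sites of some unit. In that unit, condition on $X'$, $r$ and $(X''_l)_{l\notin J}$. Since $(X',r)$ is independent of $X''$, the variable $\Lambda''(X'')$ is still uniform modulo $MW$. By (\ref{eq:divide}), the pair $(G\bmod M,\,U)$ is then uniform. So $G\bmod M$ is uniform given $U$ and $(Y_l)_{l\notin J}$. The other units are independent of this one, and (c) follows.

\medskip
\emph{Proof of (d).} The difference $WG-\Lambda''(X'')$ is bounded independently of $K$. Hence $K^{-h/2}(G-\E G)$ tends in $\mathcal W_2$ to $N(0,\sigma^2)$, with $\sigma=\sigma''/W$. Couple each of the $K$ copies optimally with a Gaussian, independently of the others. The errors are independent and centered, so the normalized sum is at least as close to $N(0,\sigma^2)$ as a single copy is.
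\end{proof}

\section{Main result: fast mixing does not control group metrics}\label{sec:main}
\begin{thm}\label{thm:main}
Let $(a_k)_{k\ge1}$ be any sequence of positive numbers, and let $\delta>0$. There are a finite alphabet $\X$, an integer $L$ and a constant $c>0$ such that the following holds for infinitely many $n$. There are a probability measure $\P$ on $\X^n$ and a grouping $\gamma:[n]\to[q]$, with $n^{1/2}\le q\le n^{1/2+\delta}$, for which
\begin{itemize}
\item[(i)] $\bar\eta_{ij}\le\bar\phi_{ij}\le a_{j-i}$ for all $i<j$, and $\bar\phi_{ij}=0$ when $j-i>L$;
\item[(ii)] $\sep(\P,d_\gamma)\ge c\sqrt n$ and $\sep(\P,d_\gamma)\ge c\,q^{1-\delta}$.
\end{itemize}
Moreover, a uniformly random $\gamma:[n]\to[q]$ satisfies (ii) with probability tending to $1$.
\end{thm}

\begin{rem}\label{rem:eps}
Take $a_k=\eps^24^{-k}$ with $0<\eps<1$. Then $\nrm{\Delta_n}_\infty\le1+\eps$. Samson's matrix $\Gamma_n$, the entrywise square root of $\Delta_n$, also satisfies $\nrm{\Gamma_n}_2\le1+\eps$. In the $\Psi$-dominated metric of \S\ref{sec:psi}, the measure $\P$ attains the order $\sqrt n$ allowed by (\ref{eq:kont}). The product of its marginals has separation $O(n^{1/4+\delta/2})$ in the same metric.
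\end{rem}

\begin{proof}
Choose an integer $s\ge3/\delta$. Apply Proposition~\ref{prop:counter} with $h=2s-1$ and $M=2$, and let $\P$ be the law of $X$. This gives (i). We have $K^{2s}\le n\le2K^{2s}$, and there are at most $K^{2s}$ cells. Put
\[
q=K^{s+3},\qquad c_0=\min\left(1,\frac{\sigma}{4(s+4)}\right),\qquad t=\lfloor c_0K^s\rfloor .
\]
Then $n^{1/2}\le q\le n^{1/2+\delta}$ and $K^s\ge q^{1-\delta}$.

We first show that a few groups cannot have much excess. Choose the values $\gamma(i)$ independently and uniformly, and fix $T\subset[q]$ with $|T|=t$. The counts $N_C=|\gamma^{-1}(T)\cap C|$, for the different cells $C$, are independent. They satisfy
\[
\Pr\{N_C\ge j\}\le(Kt/q)^j\le K^{-2j}.
\]
Therefore
\[
\E\,K^{(N_C-s)_+}\le1+\sum_{j\ge1}K^jK^{-2(s+j)}\le1+K^{-2s}.
\]
Multiplying over the cells gives $\E\,K^{\exc(\gamma^{-1}(T))}\le3$. There are at most $q^t=K^{(s+3)t}$ choices of $T$. By Markov's inequality, with probability at least $1-3K^{-t}$,
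\begin{equation}\label{eq:expand}
\exc(\gamma^{-1}(T))\le(s+4)t\qquad\text{whenever }|T|\le t.
\end{equation}

Fix such a $\gamma$, and define
\[
A_\pm=\{x\in\operatorname{supp}\P:\ \pm(\Lambda(x)-\E\Lambda)\ge\sigma K^s/4\}.
\]
By Proposition~\ref{prop:counter}(d), both probabilities tend to $\Pr\{N(0,1)\ge1/4\}>1/3$. Suppose that $x\in A_+$, $y\in A_-$ and $d_\gamma(x,y)\le t$. Proposition~\ref{prop:counter}(b) and (\ref{eq:expand}) give
\[
\sigma K^s/2\le\Lambda(x)-\Lambda(y)\le s+(s+4)t\le s+\sigma K^s/4,
\]
which is false for large $K$. Hence $d_\gamma(A_+,A_-)\ge t+1>c_0K^s$, and (ii) holds with $c=c_0/\sqrt2$.
\end{proof}

\section{A converse: rates that vanish}\label{sec:upper}
The range $L$ in Theorem~\ref{thm:main} is finite, but it depends on $\delta$. We now show that it must grow as $\delta\to0$. Finitely dependent processes need not be block factors of independent variables (see \cite{hl}), so we work directly with the coefficients $\bar\eta_{ij}$.

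\subsection{A transportation inequality}
\begin{thm}\label{thm:upper}
Let $\X$ be finite, let $\P$ be a probability measure on $\X^n$, let $\gamma:[n]\to[q]$, and let $m\ge1$. Put
\[
B(u)=10m\,(q^mu)^{1/(m+1)}+H_m\sqrt{nu/2}.
\]
For every $\Q\ll\P$ there is a coupling $(X,Y)$ of $\P$ and $\Q$ with
\begin{equation}\label{eq:transport}
\E\,d_\gamma(X,Y)\le B\bigl(D(\Q\Vert\P)\bigr).
\end{equation}
Consequently $\sep(\P,d_\gamma)\le2B(\log3)$, and every $f$ that is $1$-Lipschitz for $d_\gamma$ satisfies
\[
\P\{|f-\E f|>B(u)\}\le2e^{-u},\qquad u>0.
\]
\end{thm}

\begin{rem}
For $m=1$ and singleton groups, this is the Hamming case of (\ref{eq:kont}) up to a constant. When $H_m=0$, the bound does not involve $n$. Theorem~\ref{thm:main} shows that the order $\sqrt n$ of the second term cannot be reduced, however small a positive bound we impose on $H_m$.
\end{rem}

The two consequences follow from (\ref{eq:transport}) by taking for $\Q$ the conditioning of $\P$ on a set $A$, for which $D(\Q\Vert\P)=\log(1/\P(A))$. For the separation, apply this to each of the two sets and use the triangle inequality. For the tail bound, take $A=\{\pm(f-\E f)>B(u)\}$. If $\P(A)>e^{-u}$, then (\ref{eq:transport}) is contradicted.

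It remains to prove (\ref{eq:transport}). Write $D=D(\Q\Vert\P)$. We may assume that $0<D<q$, and we set
\[
\alpha=(D/q)^{1/(m+1)},\qquad\beta=\alpha^m/2 .
\]
The plan is to turn $\P$ into $\Q$ one coordinate at a time. A change at site $i$ must be compensated at the next $m-1$ sites. We arrange that most changes occur where all $m$ of these sites belong to a small random set of groups.

\subsection{Splitting a step}
\begin{lem}\label{lem:split}
Let $\mu\ll p$ be probability vectors on $\X$, and put $d=D(\mu\Vert p)$. There is a vector $g$ with $\sum g=0$ and $|g|\le\beta\mu$, such that
\[
\sum g^2/\mu\le3d,\qquad\TV{\mu-p-g}\le3d/\beta,\qquad\TV{\mu-p-g}+\TV{g}=\TV{\mu-p}.
\]
\end{lem}
\begin{proof}
We read $0/0$ as $0$. Put $u=\mu-p$. The inequality $z\log z-z+1\ge(z-1)^2/(2\max(z,1))$, together with $\max(\mu,p)\le\mu+|u|$, gives
\[
\sum\frac{u^2}{\mu+|u|}\le2d.
\]
Consider the vectors $\min((u)_+,\beta\mu)$ and $\min((-u)_+,\beta\mu)$. Scale down the heavier of them until their masses agree, and let $g$ be the first minus the second. At each point, $g$ lies between $0$ and $u$, which gives the last identity.

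The quantity $\TV{u-g}$ is the larger of the two masses removed by the truncation. Hence
\[
\TV{u-g}\le\sum_{|u|>\beta\mu}|u|\le(1+1/\beta)\sum\frac{u^2}{\mu+|u|}\le3d/\beta .
\]
Finally, $g^2/\mu\le(1+\beta)g^2/(\mu+|g|)\le(1+\beta)u^2/(\mu+|u|)$, and $\beta\le1/2$.
\end{proof}

Let $Y$ have law $\Q$. Let $\mu_i$ and $p_i$ be the conditional laws of the $i$th coordinate under $\Q$ and $\P$, evaluated at the past $Y_1^{i-1}$. Put $D_i=D(\mu_i\Vert p_i)$, so that $\sum_i\E D_i=D$. Let $g_i$ be the vector given by Lemma~\ref{lem:split}. All of these are functions of $Y_1^{i-1}$. If $0\le w\le\alpha^{-m}$, then $\mu_i+(w-1)g_i$ is a probability vector lying between $\mu_i/2$ and $3\mu_i/2$.

\subsection{Thinning}
For $0\le l\le m$, a \emph{representation of order $l$} consists of a finite probability space, a filtration $(\calG_i)_{0\le i\le n}$, an adapted process $Y$ with law $\Q$, and $\calG_{i-1}$-measurable weights $w_i\in[0,\alpha^{-l}]$, such that
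\[
\calL(Y_i\mid\calG_{i-1})=k_i:=\mu_i+(w_i-1)g_i,\qquad\E[w_i\mid Y_1^{i-1}]=1.
\]
The natural filtration of $Y$, with $w_i=1$, is a representation of order $0$. We write $\omega_i$ for the atom of $\calG_i$ containing the sample point.

\begin{lem}\label{lem:thin}
Let a representation of order $l<m$ and a map $\lambda:[n]\to[q]$ be given. There is a representation of order $l+1$, on an extension of the space, whose weights $w_i'$ vanish whenever $w_i$ does, and which satisfies
\[
\E\,\bigl|\{\lambda(i):w_i'>0\}\bigr|\le4\alpha q.
\]
\end{lem}
\begin{proof}
We attach to each $v\in[q]$ a flag $\xi_v(i)\in\{0,1\}$, nondecreasing in $i$, and a number $z_v(i)\in[\alpha,1]$ determined by $\omega_i$. We regenerate the process so as to maintain the following invariant.
\begin{itemize}
\item[($*$)] The atom $\omega_i$ has its original law. Given $\omega_i$, the flags $\xi_v(i)$ are independent Bernoulli variables with means $z_v(i)$.
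\end{itemize}
Initially $z_v(0)=\alpha$, and the flags are drawn accordingly.

At step $i$, only the data of $v=\lambda(i)$ are updated. Write $z=z_v(i-1)$, and put
\[
w_i'=w_i\,\xi_v(i-1)/z.
\]
Given everything generated so far, draw $Y_i$ from $\mu_i+(w_i'-1)g_i$. Then draw $\omega_i$ from its original conditional law given $(\omega_{i-1},Y_i)$.

By ($*$) at time $i-1$, we have $\E[w_i'\mid\omega_{i-1}]=w_i$. So $Y_i$ has law $k_i$ given $\omega_{i-1}$, and $\omega_i$ has its original law. The likelihood of $Y_i$ involves only the flag of $v$. By Bayes' rule, the flags remain independent given $\omega_i$, and the mean of the flag of $v$ becomes
\[
\tilde z=z+(1-z)\,w_i\,\frac{g_i(Y_i)}{k_i(Y_i)} .
\]
If $\tilde z<\alpha$ and this flag is $0$, raise it to $1$ with probability $(\alpha-\tilde z)/(1-\tilde z)$. Setting $z_v(i)=\max(\alpha,\tilde z)$ restores ($*$).

Adjoin to $\calG_i$ the flags up to time $i$. This gives a representation of order $l+1$, in which $w_i'>0$ implies $w_i>0$ and $\xi_{\lambda(i)}(n)=1$.

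It remains to count the flags. Given $\omega_{i-1}$, the increment $\tilde z-z$ has mean zero. Its variance is at most $w_i^2\sum g_i^2/k_i\le6w_i^2D_i$. Also $(z_v(i)-\alpha)^2\le(\tilde z-\alpha)^2$, and $\E[w_i^2\mid Y_1^{i-1}]\le\alpha^{-l}$. Summing over the steps,
\[
\sum_v\E\,(z_v(n)-\alpha)^2\le6\alpha^{-l}D=6\alpha^{m+1-l}q\le6\alpha^2q.
\]
By the Cauchy--Schwarz inequality, $\E\sum_v\xi_v(n)=\sum_v\E z_v(n)\le(1+\sqrt6)\alpha q$.
\end{proof}

\subsection{The coupling}
\begin{proof}[Proof of (\ref{eq:transport})]
Apply Lemma~\ref{lem:thin} $m$ times, with $\lambda(i)=\gamma(\min(i+l,n))$ for $l=0,\ldots,m-1$. In the final representation, let $I=\{i:w_i>0\}$. Let $T$ be the set of groups that meet some interval $[i,i+m-1]$ with $i\in I$. Then $\E|T|\le4m\alpha q$.

We use the $\Psi$-dominance of the Hamming metric (\cite{kr}; see \cite[\S8.1]{kont}) in the following form. Let $\nu,\nu'$ be probability measures on $\X^k$, and let $F$ be $1$-Lipschitz for $\dham$. Then $|\int F\,d\nu-\int F\,d\nu'|$ is at most the sum, over $j\in[k]$, of the total variation distances between the marginals of $\nu$ and $\nu'$ on the coordinates $j,\ldots,k$.

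Apply this to the coordinates from $i+m$ on, and use Kantorovich duality. We find that if $x,x'\in\X^i$ differ only in their last coordinate, then $\P(\cdot\mid X_1^i=x)$ and $\P(\cdot\mid X_1^i=x')$ have a coupling with at most $H_m$ expected disagreements at the sites $j\ge i+m$. The remaining coordinates are filled in from their conditional laws.

We now generate the atoms $\omega_i$ of the final representation together with sequences $X^{(i)}\in\X^n$. We require that, given $\omega_i$, the sequence $X^{(i)}$ has law $\P(\cdot\mid X_1^i=Y_1^i)$. Start with $X^{(0)}$ of law $\P$, independent of $\omega_0$.

Given $\omega_{i-1}$, the letter $X_i^{(i-1)}$ has law $p_i$. Draw $Y_i$ by a maximal coupling of $p_i$ with $k_i$, using only this letter, $\omega_{i-1}$ and fresh randomness. If $Y_i=X_i^{(i-1)}$, put $X^{(i)}=X^{(i-1)}$. Otherwise call $i$ a \emph{move}, and obtain $X^{(i)}$ from $X^{(i-1)}$ by the coupling of the previous paragraph. Finally, draw $\omega_i$ from its conditional law given $(\omega_{i-1},Y_i)$. The required property is preserved, and $X^{(n)}=Y$.

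The conditional probability of a move at $i$ is
\[
\TV{k_i-p_i}\le\TV{\mu_i-p_i-g_i}+w_i\TV{g_i}.
\]
By Lemma~\ref{lem:split} and Pinsker's inequality, the expected number of moves is at most
\[
\sum_i\E\TV{\mu_i-p_i}\le\sqrt{nD/2}.
\]
The expected number of moves outside $I$, where $w_i=0$, is at most $3D/\beta=6\alpha q$.

Consider a group in which $X^{(0)}$ and $Y$ differ. Either it belongs to $T$, or it meets $[i,i+m-1]$ for a move $i\notin I$, or it contains a site $j\ge i+m$ altered by some move $i$. Therefore
\[
\E\,d_\gamma(X^{(0)},Y)\le4m\alpha q+6m\alpha q+H_m\sqrt{nD/2}=B(D).\qedhere
\]
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Which rates survive regrouping}
Let $a=(a_k)_{k\ge1}$ be a nonincreasing sequence in $[0,1]$. Consider all finite alphabets, all $n$, all $\P$ with $\bar\eta_{ij}\le a_{j-i}$, and all groupings $\gamma:[n]\to[q]$. Let $\theta(a)$ be the infimum of the $\theta$ for which $\sep(\P,d_\gamma)\le Cq^\theta$ holds throughout this class, for some constant $C$. Trivially $\theta(a)\le1$.

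\begin{cor}
We have $\theta(a)=1$ if and only if $a_k>0$ for every $k$. If $a_m=0$, then $\theta(a)\le m/(m+1)$, with equality when $a_k=1$ for all $k<m$. The same statements hold with $\bar\phi_{ij}$ in place of $\bar\eta_{ij}$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:main} treats positive sequences. If $a_m=0$, then $H_m=0$, and Theorem~\ref{thm:upper} gives $\sep(\P,d_\gamma)\le21m\,q^{m/(m+1)}$. The case of equality is (\ref{eq:band}).
\end{proof}

\subsection{The cost of dependence in an arbitrary metric}
For a metric $\rho$ on $\X^n$, let $R(\rho)$ be the supremum of the standard deviations of $1$-Lipschitz functions under product measures. This is the scale that independence guarantees in $\rho$.

\begin{cor}
For every finite $\X$, every metric $\rho$ on $\X^n$ and every $\P$,
\[
\sep(\P,\rho)\le2\pi\,\nrm{\Delta_n}_\infty^{1/2}\,n^{1/4}\,R(\rho).
\]
The exponent $1/4$ cannot be lowered. This remains so if we allow only group metrics, and only measures with $\nrm{\Delta_n}_\infty\le1+\eps$ for a fixed $\eps>0$.
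\end{cor}
\begin{proof}
Let $\dham(x,y)=k$, and put $f=\rho(x,\cdot)$. Let $\P_p$ be the product measure that picks $y_i$ with probability $p$, and $x_i$ otherwise. Its Fisher information in $p$ is $k/(p(1-p))$. By the Cauchy--Schwarz inequality,
\[
\left|\frac{d}{dp}\E_pf\right|\le R(\rho)\sqrt{\frac{k}{p(1-p)}} .
\]
Integrating over $(0,1)$ gives $\rho(x,y)\le\pi R(\rho)\sqrt k$. By (\ref{eq:kont}), with $t=2\nrm{\Delta_n}_\infty\sqrt n$, we have $\sep(\P,\dham)\le4\nrm{\Delta_n}_\infty\sqrt n$. This proves the inequality.

For the last assertion, the Efron--Stein inequality gives $R(d_\gamma)\le\sqrt q$. The measures of Remark~\ref{rem:eps} then satisfy $\sep(\P,d_\gamma)\ge c\,n^{1/4-\delta/2}R(d_\gamma)$, and $\delta>0$ is arbitrary.
\end{proof}

\section{Discussion}\label{sec:disc}
The bound (\ref{eq:kont}) treats the metric and the measure separately, at the scale $\sqrt n$. Our results show that this is the right scale for some metrics in which independent variables fluctuate at nearly $n^{1/4}$, even when the dependence is arbitrarily weak. For group metrics, whether a rate $(a_k)$ gives any power saving depends only on whether it reaches zero.

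Several questions remain. The measures of Theorem~\ref{thm:main} are not stationary, and the theorem makes no claim about Markov chains. Its alphabet and constants depend on $(a_k)$ and $\delta$. We obtain separation $q^{1-\delta}$ for every $\delta>0$, and we do not know whether a summable rate permits separation of order $q$. Finally, when $a_m=0$ and $a_1,\ldots,a_{m-1}$ are small but positive, we have bounded $\theta(a)$ by $m/(m+1)$ without determining it.

\end{document}
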